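# How Many Canaries Is One Dimension Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

One-run privacy auditing hides many canaries in a single output, where they interfere. Keinan, Shenfeld and Ligett propose stacking several canaries on each coordinate and telling the guesser each hidden bit once it has been guessed. We ask what is achievable when the number of canaries, their directions and the guessing order are all free. For the Gaussian mechanism in the high-privacy limit, we determine the optimum exactly. Stacking is optimal without feedback. With feedback and a fixed order, it remains optimal at all but low thresholds. When the order may depend on the observations, the optimum is the value of a Brownian stopping problem, and spatially coupled canaries attain it. This value exceeds that of every stacked audit by a factor $(\frac14+o(1))\,t^4\ln t$ as $t\to\infty$, where $t$ is the audited level in standard deviations of the privacy loss.

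## 1 Introduction

One-run auditing (ORA) [10] bounds the privacy level of an algorithm from below. It hides one random bit in each of many input elements, called canaries, and guesses the bits from a single output. A strong bound needs many confident guesses, and hence many canaries. However, the canaries of a $d$-dimensional noisy sum must share $d$ dimensions.

Keinan, Shenfeld and Ligett [6] identify this interference as the main obstacle to ORA. They show that it pays to place several canaries on one coordinate, which we call *stacking*. They also introduce Adaptive ORA (AORA), in which the guesser learns each bit after guessing it or abstaining. In their experiment, ORA peaks at about five canaries per coordinate, while AORA is never hurt by adding more.

Their definition of AORA contains a freedom that their examples do not use: the guesser chooses which bit to handle next. Stacked canaries are interchangeable, so for them this choice is worthless. We ask what it is worth for other canaries. More generally, how many interference-free canaries can one dimension replace, with and without this freedom?

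### 1.1 Our Contributions

We consider a Gaussian mechanism whose sensitivity is $\mu=2\rho$ noise standard deviations, audited at level $\varepsilon\approx t\mu$. We show that as $\rho\to0$ and $d\to\infty$, a dimension is worth $(C(t)+o(1))/\rho^2$ isolated canaries. Theorem 5.2 determines $C(t)$ for every $t>0$ and three kinds of guessers. For large $t$ the answers are as follows.

| Guesser | $C(t)$ | Optimal canaries |
|---|---|---|
| ORA | $\sim 2/(et^2)$ | stacks of an explicit height |
| AORA, order fixed in advance | $\sim 2/t^2$ | arbitrarily high stacks |
| AORA | $\sim \frac12t^2\ln t$ | sign vectors on overlapping windows |

Thus feedback alone gains a factor of $e$, while choosing the order gains an unbounded factor. Corollary 5.5 gives the resulting optimal efficacy for a prescribed number of guesses.

The upper bounds hold uniformly in the dimension, the number of canaries and their directions. This uniformity is the main difficulty, since the posterior of the bits is an Ising model of unbounded size that the guesser explores adaptively.

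### 1.2 Related Work

The closest work is [6]. It characterizes the efficacy of ORA for given canaries and analyzes AORA in examples, but does not determine optimal canaries or optimal adaptive guessers. Dirac canaries are due to Nasr et al. [9], and Andrew et al. [2] use random directions. Xiang et al. [17] view auditing as bit transmission and recommend avoiding interference. Dagréou et al. [4] optimize canaries to reduce it. Other work improves the conversion of guesses or scores into privacy bounds [8, 18, 1]. We study which guesses are obtainable in the first place, and find that the best adaptive audit uses heavy interference.

Several of our tools come from multiuser communication. The determinant identity in Lemma A.1 underlies successive cancellation [13]. The trace inequality in our ORA bound is a form of the user-capacity bound of [14]. Spatial coupling [7] was applied to multiple access in [11, 12], and Lemma B.2 adapts the potential argument of [19]. A receiver usually cancels its most reliable signal first [16]. An auditor is told the truth even when it abstains, so it can cancel the unpromising signals first.

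Discarding unpromising candidates early is the idea of sequential testing [15] and distilled sensing [5]. Stopping problems with a constraint on the law of the stopping time are studied in [3].

## 2 Preliminaries

**Definition 2.1 (Gaussian Sum).** A *design* is a list $c_1,\dots,c_n\in\mathbb R^d$ with $\|c_i\|_2\le\rho\le1$. The auditor samples $S\in\{-1,1\}^n$ uniformly, and the output is
$$O=\sum_iS_ic_i+N,\qquad N\sim\mathcal N(0,I_d).$$
The design is *stacked* if every $c_i$ is $\rho$ times a standard basis vector.

Any choice of canary pairs for a sum with Gaussian noise takes this form after subtracting the midpoints and rescaling.

A guesser outputs $T\in\{-1,0,1\}^n$, where $0$ is an abstention. We consider three *modes*.

- In **ORA**, the guesser sees only $O$.
- In **AORA**, it sees $O$ and then repeatedly picks a new index $i$, commits to $T_i$, and learns $S_i$.
- **Fixed-order AORA** is AORA with the order chosen, possibly at random, before $O$ is seen.

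Let $R$ count the guesses taken and $V$ the correct ones. The *efficacy* is $\mathbb E[V/R]$. Against an $\varepsilon$-differentially private algorithm, each guess in each mode is correct with conditional probability at most $p(\varepsilon)=e^\varepsilon/(1+e^\varepsilon)$ [10, 6].

Throughout, $\xi$ is a standard normal variable with density $\varphi$ and upper tail $\bar\Phi$. For a threshold $t>0$, put
$$\psi(y)=\mathbb E(\xi-y)_+,\qquad g(x)=(|x|-t)_+,\qquad G(u)=\mathbb E\,g(\sqrt u\,\xi)=2\sqrt u\,\psi(t/\sqrt u).$$
We write $B$ for standard Brownian motion. Stopping times may use a random seed independent of $B$.

## 3 Problem Setting

Evidence against a privacy level $\varepsilon$ consists of correct guesses in excess of $p(\varepsilon)R$. We write $p(\varepsilon)=(1+t\rho)/2$, so that $\varepsilon\sim t\mu$ as $\rho\to0$.

**Definition 3.1 (Surplus).** The surplus of a design and a guesser is
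$$\Gamma_t=\frac2\rho\,\mathbb E\big[V-p(\varepsilon)R\big]=\mathbb E\sum_i\Big(\frac{T_iS_i}\rho-t|T_i|\Big).$$

If $S_i$ has posterior mean $q$ when it is handled, the best decision contributes $g(q/\rho)$. For an isolated canary of norm $\rho$, the optimal surplus therefore tends to $G(1)$ as $\rho\to0$. So $\Gamma_t/G(1)$ measures how many isolated canaries an audit is worth.

## 4 Why the Order Matters

This section is informal. The appendices make its three observations precise.

**(1) Every canary has a clock.** As other bits are revealed, the posterior mean of $S_i$, divided by $\rho$, moves like a Brownian motion. Its clock is near $0$ under heavy interference and near $1$ when no interference remains. Handling the canary stops its clock.

**(2) The clocks share a budget.** Canaries that wait interfere with each other. The final clocks of any $sd/\rho^2$ canaries sum to at most $\ln(1+s)\,d/\rho^2$.

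**(3) Unpromising canaries can leave early.** A path that will reach $t$ by time $1$ starts to stand out at time about $1/t^2$. An adaptive guesser can reveal the other canaries at that point, before they use more of the budget. This requires different canaries to have different paths, whereas all canaries in a stack share one.

To summarize: *AORA is an optimal stopping problem with a shared time budget. Fixing the order, or stacking, prevents the guesser from spending that budget on the promising paths.*

## 5 Optimal Surplus and Efficacy

The budget is described by
$$b(u)=\max_{s\ge0}\{\ln(1+s)-us\}=\ln\frac1u-1+u,\qquad 0<u\le1.$$

**Definition 5.1 (Feasible Pair).** A load $\alpha>0$ and a stopping time $\tau\le1$ are *feasible* if
$$\alpha\,\mathbb E(\tau-u)_+\le b(u)\quad\text{for all }u\in(0,1].$$

Define
$$\begin{aligned}
F_{\rm ORA}(t)&=\max_{s>0}\ s\,G\big(1/(1+s)\big),\\
F_{\rm fix}(t)&=\sup\{\alpha\,\mathbb E g(B_\tau):(\alpha,\tau)\text{ feasible},\ \tau\text{ depends only on the seed}\},\\
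F_{\rm AORA}(t)&=\sup\{\alpha\,\mathbb E g(B_\tau):(\alpha,\tau)\text{ feasible}\}.
\end{aligned}$$
In each mode, let $C(t)=F(t)/G(1)$.

### 5.1 Surplus

**Theorem 5.2 (Optimal Surplus).** Fix $t,\eta>0$ and a mode with value $F(t)$. There are $\rho_0,d_0>0$ such that for all $\rho\le\rho_0$:

1. For all $d$ and $n$, every design and guesser satisfy $\Gamma_t\le(F(t)+\eta)\,d/\rho^2$.
2. For all $d\ge d_0$, some design and guesser satisfy $\Gamma_t\ge(F(t)-\eta)\,d/\rho^2$.

Moreover, $\Gamma_t\le K_t\,d/\rho^2$ for all $\rho\le1$, where $K_t$ depends only on $t$.

Appendix A proves the upper bounds, and Appendix B constructs the matching audits. The remaining results of this section are proved in Appendix C.

**Proposition 5.3 (When Stacking Is Optimal).** Stacked designs approach $F_{\rm ORA}(t)$ for all $t>0$. For $t\ge1$ they also approach $F_{\rm fix}(t)$, and
$$F_{\rm fix}(t)=\int_0^\infty G\Big(\frac1{1+s}\Big)ds=\frac{2\bar\Phi(t)}t-2\psi(t).$$
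On a stacked design, choosing the order adaptively does not increase the optimal surplus.

**Theorem 5.4 (The Value of the Order).** As $t\to\infty$,
$$C_{\rm ORA}(t)\sim\frac2{et^2},\qquad C_{\rm fix}(t)\sim\frac2{t^2},\qquad C_{\rm AORA}(t)\sim\frac{t^2\ln t}2.$$

### 5.2 Efficacy

The surplus determines the whole tradeoff between the number of guesses and their accuracy.

**Corollary 5.5 (Optimal Efficacy).** Fix a mode and $\kappa>0$, and let $\rho\to0$ and $d\to\infty$. Over all designs and all guessers taking exactly $\lfloor\kappa d/\rho^2\rfloor$ guesses, the optimal efficacy is
$$p\big((z+o(1))\mu\big),\qquad z=\inf_{t>0}\Big\{t+\frac{F(t)}\kappa\Big\}.$$

## 6 DP-SGD: A Case Study

One full-batch step of DP-SGD with noise multiplier $\sigma$, audited by including or excluding gradient canaries, is a Gaussian sum with $\rho=1/(2\sigma)$. The adaptive experiment of [6] has this form, with $\rho\approx1/4$ and $t\approx2$. Numerically (see Appendix C.4),
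$$C_{\rm ORA}(2)\approx0.12,\qquad C_{\rm fix}(2)\approx0.34,\qquad C_{\rm AORA}(2)>4.$$
So the order is worth more than a factor of eleven even at this moderate threshold.

Evaluated at $\rho=1/4$, these limits value a coordinate at about $2$, about $5$, and more than $64$ isolated canaries. The ORA maximum occurs at $s\approx0.34$, or five to six canaries per coordinate, close to the peak reported in [6]. This is only a consistency check. Our constants are limits as $\rho\to0$, and that experiment plots a confidence bound rather than the surplus.

## 7 Conclusions

We determined the optimal one-run guessing audit of the Gaussian mechanism in the high-privacy limit. At high thresholds, almost all of the benefit of adaptivity comes from choosing the order, and stacked canaries cannot use it.

The sharp constants take $\rho\to0$ before $t\to\infty$, and our construction is not tuned for fast convergence. Sharp constants at fixed $\rho$, and the effect of subsampling, remain open.

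## References

[1] A. Agrawal, Y. Wei, J. Singh, M. Magdon-Ismail, V. Zikas. Let's ask Gauss: Improved one-run privacy auditing. arXiv:2606.12733.

[2] G. Andrew et al. One-shot empirical privacy estimation for federated learning. arXiv:2302.03098.

[3] E. Bayraktar, C. Miller. Distribution-constrained optimal stopping. *Math. Finance*, 2019.

[4] M. Dagréou, V. Dorseuil, M. Yaghini, N. Papernot, A. Bellet. Detectability without interference: Efficient canary design for privacy auditing in one run. arXiv:2605.27292.

[5] J. Haupt, R. Castro, R. Nowak. Distilled sensing. *IEEE Trans. Inf. Theory*, 2011.

[6] A. Keinan, M. Shenfeld, K. Ligett. How well can differential privacy be audited in one run? arXiv:2503.07199.

[7] S. Kudekar, T. Richardson, R. Urbanke. Threshold saturation via spatial coupling. *IEEE Trans. Inf. Theory*, 2011.

[8] S. Mahloujifar, L. Melis, K. Chaudhuri. Auditing $f$-differential privacy in one run. arXiv:2410.22235.

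[9] M. Nasr et al. Tight auditing of differentially private machine learning. *USENIX Security*, 2023.

[10] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. *NeurIPS*, 2023.

[11] K. Takeuchi, T. Tanaka, T. Kawabata. Performance improvement of iterative multiuser detection for large sparsely-spread CDMA systems by spatial coupling. arXiv:1206.5919.

[12] D. Truhachev, C. Schlegel. Coupling data transmission for multiple-access communications. arXiv:1209.5785.

[13] M. Varanasi, T. Guess. Optimum decision feedback multiuser equalization with successive decoding achieves the total capacity of the Gaussian multiple-access channel. *Asilomar*, 1997.

[14] P. Viswanath, V. Anantharam, D. Tse. Optimal sequences, power control, and user capacity of synchronous CDMA systems with linear MMSE multiuser receivers. *IEEE Trans. Inf. Theory*, 1999.

[15] A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 1945.

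[16] P. Wolniansky, G. Foschini, G. Golden, R. Valenzuela. V-BLAST: An architecture for realizing very high data rates over the rich-scattering wireless channel. *ISSSE*, 1998.

[17] Z. Xiang, T. Wang, D. Wang. Privacy audit as bits transmission: (Im)possibilities for audit by one run. arXiv:2501.17750.

[18] Z. Xiang, T. Wang, H. Xiao, Y. Tian, D. Wang. Tight privacy audit in one run. arXiv:2509.08704.

[19] A. Yedla, Y.-Y. Jian, P. Nguyen, H. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Trans. Inf. Theory*, 2014.

## A Upper Bounds

Write $m=d/\rho^2$. We repeatedly use $b(u)\ge(1-u)^2/2$, $\int_0^1b=\frac12$, and
$$(x\wedge a)^2\le2\int_0^a(x-u)_+\,du\quad(x\ge0),\qquad \mathbb EB_\tau^4\le36\,\mathbb E\tau^2.\tag{1}$$
The last inequality follows from the martingale $B_u^4-6uB_u^2+3u^2$ and Cauchy–Schwarz. In particular, feasible pairs have $\alpha\mathbb E\tau^2\le1$. Since $g(x)\le x^4/t^3$, the values $F(t)$ are finite.

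### A.1 The Clocks and Their Budget

Fix a design and an AORA guesser, and condition on the guesser's coins. At step $k$ it handles index $I_k$ and learns $s_k=S_{I_k}$. Let $\mathcal F_k=\sigma(O,s_1,\dots,s_k)$, and define
$$Y_k=O-\sum_{l\le k}s_lc_{I_l},\quad A_k=I+\sum_{i\notin\{I_1,\dots,I_k\}}c_ic_i^\top,\quad P_k=A_k^{-1},\quad\theta_k=P_kY_k.$$
With $c=c_{I_k}$, the following quantities are $\mathcal F_{k-1}$-measurable:
$$\nu_k=P_{k-1}c,\quad\lambda_k=\langle c,\nu_k\rangle,\quad q_k=\mathbb E[s_k\mid\mathcal F_{k-1}],\quad\hat q_k=\langle c,\theta_{k-1}\rangle.$$
Since $A_{k-1}\succeq I+cc^\top$, we have $\lambda_k\le\rho^2/(1+\rho^2)\le\frac12$. The rank-one update formulas give $\det A_k=(1-\lambda_k)\det A_{k-1}$ and
$$P_k=P_{k-1}+\frac{\nu_k\nu_k^\top}{1-\lambda_k},\qquad\theta_k=\theta_{k-1}-\frac{s_k-\hat q_k}{1-\lambda_k}\nu_k.\tag{2}$$
For $i=I_k$, the *clock* of $i$ is $u_i=\lambda_k/\rho^2\le1$, and its *score* is $Q_i=q_k/\rho$. Then
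$$\Gamma_t\le\sum_i\mathbb Eg(Q_i).\tag{3}$$

**Lemma A.1 (Budget).** On every outcome, $\sum_i(u_i-u)_+\le m\,b(u)$ for all $u\in(0,1]$. Consequently $\sum_iu_i^2\le m$.

*Proof.* Let $J=\{i:u_i>u\}$. Delete the canaries outside $J$ and keep the order of the others. This raises each remaining $\lambda_k$ to some $\lambda_k'$. Hence
$$\rho^2\sum_{i\in J}u_i\le-\sum\ln(1-\lambda_k')=\ln\det\Big(I+\sum_{i\in J}c_ic_i^\top\Big)\le d\ln\Big(1+\frac{|J|}m\Big),$$
where the last step is the AM–GM inequality. The first claim follows from the definition of $b$, and the second from (1). ∎

### A.2 The Posterior Is Almost Linear

**Lemma A.2 (Linear Estimates).** With $e_k=q_k-\hat q_k$,
$$\mathbb E\sum_k\frac{e_k^2}{1-\lambda_k}\le6d\rho^2.$$

*Proof.* By (2) and $s_k^2=1$,
$$\langle Y_k,\theta_k\rangle-\langle Y_{k-1},\theta_{k-1}\rangle=\frac{\hat q_k^2-2s_k\hat q_k+\lambda_k}{1-\lambda_k}.$$
Both $\langle Y_0,\theta_0\rangle=O^\top A_0^{-1}O$ and $\langle Y_n,\theta_n\rangle=\|N\|^2$ have mean $d$. Put $r_k=\lambda_k/(1-\lambda_k)$. Summing and taking expectations gives
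$$\mathbb E\sum_k\frac{e_k^2}{1-\lambda_k}=\mathbb E\sum_k(q_k^2-r_k+q_k^2r_k).\tag{4}$$

Given $O$, the vectors $S$ and $(s_k)_k$ determine each other. A sign with mean $q$ has entropy at most $\ln2-q^2/2-q^4/12$. The chain rule for entropy and the Gaussian maximum-entropy bound therefore give
$$\mathbb E\sum_k\Big(q_k^2+\frac{q_k^4}6\Big)\le2I(S;O)\le\ln\det A_0=\mathbb E\sum_k\ln(1+r_k)\le\mathbb E\sum_kr_k.$$
So (4) is at most
$$\mathbb E\sum_k\Big(q_k^2r_k-\frac{q_k^4}6\Big)\le\frac32\,\mathbb E\sum_kr_k^2\le6\rho^4\,\mathbb E\sum_iu_i^2\le6d\rho^2.\qquad∎$$

Define a martingale $\tilde\theta_k$ by $\tilde\theta_0=\theta_0$ and the recursion (2) with $q_k$ in place of $\hat q_k$.

**Lemma A.3 (Martingale Approximation).** $\mathbb E\sum_k\big(q_k-\langle c_{I_k},\tilde\theta_{k-1}\rangle\big)^2\le6d\rho^2$.

*Proof.* Let $\delta_k=\tilde\theta_k-\theta_k$ and $\Delta_k=\langle c_{I_k},\delta_{k-1}\rangle$. The $k$th summand is $(\Delta_k-e_k)^2$. We have $\delta_k=\delta_{k-1}+e_k\nu_k/(1-\lambda_k)$ and $A_k\nu_k=(1-\lambda_k)c_{I_k}$. Expanding,
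$$\delta_k^\top A_k\delta_k=\delta_{k-1}^\top A_{k-1}\delta_{k-1}-(\Delta_k-e_k)^2+\frac{e_k^2}{1-\lambda_k}.$$
This quadratic form starts at zero and stays nonnegative. Sum over $k$ and apply Lemma A.2. ∎

For ORA, define instead $Q_i=\mathbb E[S_i\mid O]/\rho$ and $u_i=c_i^\top P_0c_i/\rho^2$. Then (3) still holds. These clocks are at most the clocks under any order, so $\sum_i u_i^2\le m$. Apply Lemma A.3 with the order $1,\dots,n$, and take conditional expectations given $O$. Jensen's inequality yields
$$\sum_i\mathbb E\big(Q_i-\langle c_i,\theta_0\rangle/\rho\big)^2\le6d.\tag{5}$$

### A.3 Embedding in Brownian Motion

**Lemma A.4 (Brownian Scores).** In every mode, each pair $(Q_i,u_i)$ can be realized together with a Brownian motion $B^i$ and a stopping time $\tau_i$ so that
$$\sum_i\mathbb E(Q_i-B^i_{\tau_i})^2\le6d,\qquad\sum_i\mathbb E(\tau_i-u_i)_+^2\le8d.$$

*Proof.* We use Skorokhod's embedding. A centered variable with values $-x$ and $y$ is generated by running Brownian motion until it leaves $(-x,y)$. With $\ell=x+y$, the exit time has mean $xy\le\ell^2/4$ and variance $xy(x^2+y^2)/3\le\ell^4/24$.

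Fix $i$. First generate
$$\langle c_i,\theta_0\rangle/\rho=\langle c_i,P_0N\rangle/\rho+\sum_lS_l\langle c_i,P_0c_l\rangle/\rho,$$
using a deterministic time for the Gaussian term and an exit time for each sign. The variances of the terms sum to $c_i^\top P_0c_i/\rho^2$. By Cauchy–Schwarz, each sign term has variance $\gamma\le\rho^2u_i$. For ORA, stop here.

Otherwise, use the seed to draw $O$ from its conditional law given the generated value. For each step $k$ before $i$ is handled, generate $s_k$ by embedding the two-valued increment of $\langle c_i,\tilde\theta_k\rangle/\rho$. Use the seed when this increment vanishes, and for all later steps. The transcript then has the correct law.

By (2), step $k$ increases $c_i^\top P_kc_i/\rho^2$ by
$$\gamma=\frac{\langle c_i,\nu_k\rangle^2}{\rho^2(1-\lambda_k)}\le u_i\frac{\lambda_k}{1-\lambda_k}\le\rho^2u_i.$$
Its exit interval has $\ell^2=4\gamma/(1-\lambda_k)\le4(1+\rho^2)\gamma$.

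Let $\tau_i$ be the total time. The first claim is Lemma A.3, or (5) for ORA. For the second, each exit time has conditional mean at most $(1+\rho^2)\gamma$ and conditional variance at most $3\gamma^2$. The $\gamma$'s and the deterministic time sum to $u_i$. Hence $\tau_i\le(1+\rho^2)u_i+M_i$, where $M_i$ is a sum of martingale differences with $\mathbb EM_i^2\le3\rho^2\mathbb Eu_i^2$. It follows that $\mathbb E(\tau_i-u_i)_+^2\le8\rho^2\mathbb Eu_i^2$. Sum over $i$. ∎

### A.4 Proof of the Upper Bounds in Theorem 5.2

For every $\eta>0$ there is $K=K(t,\eta)$ such that
$$g(x+y+z)\le g(x)+\eta x^4+K(y^4+z^2).\tag{6}$$
To see this, let $h=\min\{t/2,\eta t^4/16\}$. If $|y|+|z|\le h$, then $g$ increases by at most $h\mathbf 1[|x|\ge t/2]\le\eta x^4$. Otherwise it increases by at most $|y|+|z|\le K(y^4+z^2)$.

We apply (6) to decompositions $Q_i=x_i+y_i+z_i$ and then use (3). All $o(m)$ terms below are uniform over dimensions, designs and guessers as $\rho\to0$. Note that $d=\rho^2m=o(m)$.

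**All $\rho\le1$.** Take $x_i=0$ and $y_i=B^i_{\tau_i}$. Since $\sum_i\mathbb E\tau_i^2\le2m+16d\le18m$, inequality (1) and Lemma A.4 give $\Gamma_t\le K_tm$.

**ORA and fixed order.** Here the clocks are deterministic. Take $x_i=B^i_{\tau_i\wedge u_i}$ and $y_i=B^i_{\tau_i}-x_i$. Optional stopping gives $\mathbb Eg(x_i)\le G(u_i)$ and $\sum_i\mathbb Ex_i^4\le3m$. By (1) and Lemma A.4, $\sum_i\mathbb E(y_i^4+z_i^2)=O(d)$. As $\eta$ is arbitrary,
$$\Gamma_t\le\sum_iG(u_i)+o(m).$$

For a fixed order, let $\alpha=n/m$ and let $\tau$ be the clock of a uniformly random index. This pair is feasible by Lemma A.1, so $\sum_iG(u_i)\le mF_{\rm fix}(t)$.

For ORA, the function $f(u)=u/(1-u)$ is convex with $f(0)=0$. Every $c_i$ lies in the range of $A_0-I$, and on that range $f(P_0)=(A_0-I)^{-1}$. Jensen's inequality in an eigenbasis of $P_0$ gives
$$\sum_if(u_i)\le\rho^{-2}\sum_ic_i^\top f(P_0)c_i=\rho^{-2}\operatorname{rank}(A_0-I)\le m.$$
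Since $G(u)\le F_{\rm ORA}(t)f(u)$ by definition, the bound follows.

**AORA.** The times $\tau_i$ may exceed the budget slightly, so we trim them. With $\omega_i=(\tau_i-u_i)_+$,
$$(\tau_i-u)_+\le(u_i-u)_++\omega_i(u_i+\omega_i)/u.$$
Lemmas A.1 and A.4 and Cauchy–Schwarz then give
$$\frac1m\sum_i\mathbb E(\tau_i-u)_+\le b(u)+\frac{11\rho}u.\tag{7}$$

Let $a=3\rho^{1/3}$, which is less than $1$ for small $\rho$, and let $\tau_i'=((\tau_i\wedge1)-a)_+$. This is a stopping time of $B^i_{a+\cdot}-B^i_a$, with the path up to time $a$ included in the seed. For $u<1-a$, convexity gives
$$b(u)-b(u+a)\ge b(1-a)\ge a^2/2\ge11\rho/a.$$
So by (7), the load $n/m$ and the time $\tau_i'$ of a uniformly random index are feasible.

Take $y_i=B^i_{\tau_i\wedge a}$ and $x_i=B^i_{\tau_i\wedge1}-y_i$. Feasibility gives $\sum_i\mathbb Eg(x_i)\le mF_{\rm AORA}(t)$ and $\sum_i\mathbb Ex_i^4\le36m$. By (1), Lemmas A.1 and A.4, and (7) at $u=1$,
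$$\sum_i\mathbb Ey_i^4\le72\Big(2m\int_0^ab+8d\Big)=o(m),\qquad\sum_i\mathbb Ez_i^2\le2(6d+11\rho m)=o(m).$$
Now (6) completes the proof. ∎

## B Optimal Audits

### B.1 Reduction to a Gaussian Game

A *Gaussian game* has finitely many groups $j$, with unit directions $w_j\in\mathbb R^{d'}$ and masses $\alpha_j>0$. Its hidden values $X_j\sim\mathcal N(0,\alpha_j)$ are independent, and its output is $\sum_jX_jw_j+N$. The three modes are defined as before, with $X_j$ in place of $S_j$. A guesser has *gain* $\mathbb E\sum_jT_jX_j/d'$ and *cost* $\mathbb E\sum_j\alpha_j|T_j|/d'$. Its *value* is the gain minus $t$ times the cost.

**Lemma B.1 (Transfer).** Every game and guesser yield audits of the same mode in dimension $d'$ such that, as $\rho\to0$, the quantity $\rho\,\mathbb E\sum_iT_iS_i/d'$ tends to the gain and $\rho^2\mathbb ER/d'$ tends to the cost.

*Proof.* Replace group $j$ by $\lfloor\alpha_j/\rho^2\rfloor$ canaries equal to $\rho w_j$. Let $X_j^\rho$ be $\rho$ times the sum of their bits. The auditor draws independent $U_j$ uniform on $[-\rho,\rho]$ and runs the game's guesser on $O+\sum_jU_jw_j$. It copies each guess to the whole group and reports $X_j^\rho+U_j$ as the hidden value.

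By the local central limit theorem and Scheffé's lemma, the vector $(X_j^\rho+U_j)_j$ converges to $(X_j)_j$ in total variation. The payoffs have bounded second moments, so their means converge. ∎

For larger $d$, use $\lfloor d/d'\rfloor$ copies on disjoint coordinates. It therefore suffices to find games whose values approach $F(t)$.

For ORA, take $d'=1$ and one group of mass $s$. Its posterior mean is $s\theta$ with $\theta\sim\mathcal N(0,1/(1+s))$. The optimal value is $sG(1/(1+s))$, as required.

### B.2 The Coupled Schedule

For the other two modes, fix a feasible pair $(\alpha,\tau)$ and $\eta\in(0,1)$. After multiplying $\alpha$ by $1-\eta$, we have
$$\alpha\,\mathbb E(\tau-u)_+\le(1-\eta)\,b(u).\tag{8}$$
Fix integers $W>(1+\alpha)^2/\eta$ and $L\ge1$. There will be $L$ types of canaries, with type $k$ spread over coordinate blocks $k,\dots,k+W-1$. The blocks at the ends carry less load, which lets the revealing process start there and move inward.

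The following recursion tracks the unrevealed mass $x_k^r$ of each type, the load $s_l^r$ of each block, and the clock $u_k^r$ of each type. Let $x_k^r=0$ for $k\notin[L]$. For $k\in[L]$, start from $x_k^0=\alpha$ and $u_k^0=0$, and set
$$s_l^r=\frac1W\sum_{k=l-W+1}^lx_k^r,\qquad u_k^{r+1}=\frac1W\sum_{l=k}^{k+W-1}\frac1{1+s_l^r},\qquad x_k^{r+1}=\alpha\Pr[\tau\ge u_k^{r+1}].$$
By induction, $x_k^r$ is nonincreasing in $r$ and $u_k^r$ is nondecreasing in $r$.

**Lemma B.2 (The Schedule Does Not Stall).** For every $k$, we have $x_k^r\to0$ as $r\to\infty$.

*Proof.* By monotonicity, it suffices to treat $L=\infty$. Then $x_k^r$ is nondecreasing in $k$, by induction on $r$. The limits $x_k,s_l,u_k$ as $r\to\infty$ satisfy the same equations, because $\Pr[\tau\ge u]$ is left-continuous. Let $x=\lim_kx_k\le\alpha$ and $u=\lim_ku_k=1/(1+x)$.

Exchanging the order of summation gives
$$\sum_l\frac{s_l-s_{l-1}}{1+s_l}=\sum_{k\ge1}u_k(x_k-x_{k-1}).$$
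The left side is a Riemann sum for $\int_0^x(1+s)^{-1}ds$ with mesh at most $x/W$. It is therefore at least $\ln(1/u)-x^2/(2W)$. Summation by parts shows that the right side equals
$$ux+\sum_{k\ge1}x_k(u_k-u_{k+1})\le1-u+\alpha\int_u^1\Pr[\tau\ge v]\,dv\le1-u+(1-\eta)b(u),$$
using (8). Hence $\eta\,b(u)\le x^2/(2W)$. On the other hand, $b(u)\ge(1-u)^2/2\ge x^2/(2(1+\alpha)^2)$. The choice of $W$ forces $x=0$. ∎

### B.3 Proof of the Lower Bound in Theorem 5.2

**The canaries.** Take $L+W-1$ blocks of $D$ coordinates each. The groups of type $k$ are all vectors with entries $\pm(WD)^{-1/2}$ on blocks $k,\dots,k+W-1$ and zeros elsewhere. They share a total mass of $\alpha D$ equally.

**The guesser.** There are $r_0$ rounds. At the start of round $r$, let
$$P^r=\Big(I+\sum_{j\text{ unrevealed}}\alpha_jw_jw_j^\top\Big)^{-1}.$$
Let $\theta^r$ be $P^r$ applied to the output minus the revealed terms, and put $P^0=0$ and $\theta^0=0$.

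The guesser's choices depend only on what it has observed and on its own coins, so the usual Gaussian conditioning formulas apply. An unrevealed $X_j$ has posterior mean $\alpha_j\langle w_j,\theta^r\rangle$, and $N$ has posterior $\mathcal N(\theta^r,I-P^r)$. Consequently, given the history up to the choice made in round $r-1$,
$$\theta^r-\theta^{r-1}\sim\mathcal N(0,P^r-P^{r-1}).$$
For each direction $w$, revealed or not, the variables
$$\zeta_w^r=\frac{\langle w,\theta^r-\theta^{r-1}\rangle}{\sqrt{w^\top(P^r-P^{r-1})w}},\qquad r=1,2,\dots,$$
are thus independent standard normals. If the denominator vanishes, use a fresh standard normal.

For $w$ of type $k$, the guesser builds a path $B^w$. Its increment over $[u_k^{r-1},u_k^r]$ is $(u_k^r-u_k^{r-1})^{1/2}\zeta_w^r$, and the interval is filled in with an independent Brownian bridge. This path is exactly a Brownian motion. The guesser runs $\tau$ on it with an independent seed, obtaining $\tau^w$.

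The group is revealed in the first round with $\tau^w<u_k^r$. Its guess is the sign of $\langle w,\theta^r\rangle$ if $|\langle w,\theta^r\rangle|>t$, and an abstention otherwise. Groups left after round $r_0$ receive abstentions. If $\tau$ depends only on its seed, the order is fixed in advance.

**The audit follows the schedule.** Let $D\to\infty$ with the other parameters fixed. We prove two convergences in probability, for every type $k$, by induction on $r$.

(i) The fraction $\pi_k$ of type-$k$ groups unrevealed at the start of round $r$ tends to $x_k^{r-1}/\alpha$.

(ii) For a uniform type-$k$ direction $w$, independent of the game, $w^\top P^rw\to u_k^r$.

Statement (i) is trivial for $r=1$.

Assume (i) for $r$. On their $W$ blocks, the unrevealed groups of type $k$ contribute $(\alpha/W)(\pi_kI+E_k)$ to $(P^r)^{-1}$. The matrix $E_k$ has zero diagonal, and its other entries are the degree-two Fourier coefficients of the indicator of the unrevealed sign vectors. Parseval's identity gives $\|E_k\|_F^2\le2$, whichever groups remain.

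Inversion does not increase the Frobenius distance between matrices that are $\succeq I$. So $P^r$ is the sum of a diagonal matrix, whose entries on block $l$ tend to $1/(1+s_l^{r-1})$, and a symmetric matrix $E$ with $\|E\|_F=O(1)$. Writing $|E|$ for its matrix absolute value,
$$\mathbb E_w|w^\top Ew|\le\frac{\operatorname{tr}|E|}{WD}\le\frac{\sqrt{d'}\,\|E\|_F}{WD}\to0.$$
This proves (ii) for $r$.

Now assume (ii) up to $r$. The fraction of type $k$ remaining after round $r$ has mean exactly $\Pr[\tau\ge u_k^r]=x_k^r/\alpha$. To compute its second moment, take independent uniform directions $w,w'$ of type $k$. For $l\le r$,
$$\mathbb E\big(w^\top(P^l-P^{l-1})w'\big)^2\le\frac1{WD}.$$
If $u_k^l>u_k^{l-1}$, this bound and (ii) show that the conditionally Gaussian pair $(\zeta_w^l,\zeta_{w'}^l)$ has correlation tending to zero in probability. The other rounds do not affect the two paths.

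Summing the conditional total variation errors over the rounds, the two paths and their seeds are within $o(1)$ of an independent pair. So the variance of the remaining fraction tends to zero. This proves (i) for $r+1$.

**The value.** By (ii), $\langle w,\theta^r\rangle-B^w_{u_k^r}\to0$ in $L^2$. The expected payoff per unit mass of type $k$ therefore tends to
$$\sum_{r\le r_0}\mathbb E\big[g(B_{u_k^r});\,u_k^{r-1}\le\tau<u_k^r\big]\ \ge\ \mathbb E\big[g(B_\tau);\,\tau<u_k^{r_0}\big],$$
since $g(B)$ is a submartingale. By Lemma B.2, the right side tends to $\mathbb Eg(B_\tau)$ as $r_0\to\infty$. The supremum of the game values is thus at least
$$\frac L{L+W-1}\,\alpha\,\mathbb Eg(B_\tau).$$
Let $L\to\infty$ and $\eta\to0$, and apply Lemma B.1. ∎

## C Evaluating the Optimum

### C.1 Proof of Proposition 5.3

The ORA construction in Appendix B.1 is stacked.

For a fixed order, put groups of mass $a$ on one coordinate and reveal them in turn. The group handled when $j$ groups remain contributes $aG(1/(1+ja))$. With many groups and small $a$, the value approaches
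$$\int_0^\infty G\Big(\frac1{1+s}\Big)ds=\int_0^1\frac{G(u)}{u^2}\,du.$$

We have $G'(u)=\varphi(t/\sqrt u)/\sqrt u$, which increases on $(0,t^2]$. For $t\ge1$, then, $G(u)=\int_0^1G''(v)(u-v)_+dv$ on $[0,1]$, with $G''\ge0$. Also $b(v)=\int_0^1(u-v)_+u^{-2}du$. Every feasible pair therefore satisfies
$$\alpha\,\mathbb EG(\tau)\le\int_0^1G''(v)b(v)\,dv=\int_0^1\frac{G(u)}{u^2}\,du.$$
When $\tau$ depends only on the seed, $\mathbb Eg(B_\tau)=\mathbb EG(\tau)$. So this integral is $F_{\rm fix}(t)$. Integrating by parts, it equals $\int_0^1G'(u)u^{-1}du-G(1)=2\bar\Phi(t)/t-2\psi(t)$.

Finally, consider any stacked design. Given any history, the coordinates are independent and the unrevealed bits of each coordinate are exchangeable. Hence the joint law of a coordinate's output and its successive revealed bits does not depend on the order. Neither do the laws of its successive posterior means, and these determine the optimal surplus. ∎

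### C.2 Proof of Theorem 5.4

The ratio $\psi(y)/\varphi(y)=\int_0^\infty xe^{-xy-x^2/2}dx$ is decreasing and asymptotic to $y^{-2}$. With $s=2x/t^2$, it follows that $G(1/(1+s))/G(1)$ is at most $e^{-x}$ and tends to $e^{-x}$. The first two claims follow from $\max_x xe^{-x}=1/e$ and dominated convergence.

For AORA, fix $\eta\in(0,\frac14)$ and let $t$ be large.

**Lower bound.** We use a one-sided sequential probability ratio test. Let $\tau_0$ be the first time that $B_u=tu/2-\eta/t$. Put
$$v=1-t^{-3},\qquad\tau=\tau_0\wedge v,\qquad\alpha=\frac{1-\eta}\eta\,t^2\ln t,\qquad u_1=\frac{96\ln t}{t^2}.$$
Wald's identity gives $\mathbb E\tau_0=2\eta/t^2$. So for $u\le u_1$,
$$\alpha\,\mathbb E(\tau-u)_+\le2(1-\eta)\ln t\le b(u_1)\le b(u).$$
A Chernoff bound gives $\Pr[\tau_0>u_1]\le e^{\eta/2-t^2u_1/8}\le2t^{-12}$. So for $u_1\le u\le v$,
$$\alpha\,\mathbb E(\tau-u)_+\le2\alpha t^{-12}\le t^{-6}/2\le b(u).$$
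Thus the pair is feasible.

Given $B_v=x\ge t$, the Brownian bridge avoids the line with probability
$$1-\exp\Big(-\frac{2\eta}{tv}\Big(x-\frac{tv}2+\frac\eta t\Big)\Big)\ge1-e^{-\eta}.$$
Hence $\mathbb Eg(B_\tau)\ge(1-e^{-\eta})G(v)/2$. Since $G(v)\sim G(1)$, we get $C_{\rm AORA}(t)\ge(\frac12-O(\eta))\,t^2\ln t$.

**Upper bound.** Let $(\alpha,\tau)$ be feasible. Define
$$H(x,u)=\mathbb E(x+\sqrt{1-u}\,\xi-t)_+,\qquad\Lambda_u^\pm=H(\pm B_u,u)/\psi(t).$$
The processes $\Lambda^\pm$ are martingales starting at $1$. Let $\lambda_0=1+\eta$, and define
$$\chi(\lambda)=\big(\lambda-\lambda_0-\lambda_0\ln(\lambda/\lambda_0)\big)\mathbf 1[\lambda\ge\lambda_0].$$
Choose $K=K(\eta)$ such that $\lambda\le(1+\eta)\chi(\lambda)$ for all $\lambda\ge K$.

By optional stopping, the conditional mean of $(\pm B_\tau-t)_+/\psi(t)$ at time $\tau\wedge\eta$ is at most $\Lambda^\pm_{\tau\wedge\eta}$. If $\tau\le\eta$ and this payoff is positive, then $\Lambda^\pm_\tau\ge\sqrt{1-\eta}\,\psi(0)/\psi(t)\ge K$. Therefore
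$$\frac{\mathbb Eg(B_\tau)}{\psi(t)}\le(1+\eta)\sum_\pm\mathbb E\chi(\Lambda^\pm_{\tau\wedge\eta})+2K\Pr[\tau>\eta].\tag{9}$$
Feasibility gives $\alpha\Pr[\tau>\eta]\le2b(\eta/2)/\eta$, which does not depend on $t$.

The function $\bar\Phi/\psi$ is increasing, because $\psi$ is log-concave, and it is asymptotic to $y$ at infinity. For $x\ge0$ and $u\le\eta$, this gives
$$\partial_x\ln H(x,u)=\frac1{\sqrt{1-u}}\,\frac{\bar\Phi}\psi\Big(\frac{t-x}{\sqrt{1-u}}\Big)\le(1+2\eta)t.$$
Also $H(x,u)\le H(x,0)$, and $H$ increases in $x$. So $\Lambda_u^\pm>\lambda_0$ forces $\pm B_u>\eta/(4t)$, and these two events are disjoint.

The function $\chi$ is $C^1$, with $\chi''(\lambda)=\lambda_0\lambda^{-2}\mathbf 1[\lambda>\lambda_0]$ almost everywhere. Itô's formula now gives
$$\sum_\pm\mathbb E\chi(\Lambda^\pm_{\tau\wedge\eta})\le\frac{(1+2\eta)^3t^2}2\,\mathbb E\int_0^\tau\mathbf 1\Big[|B_u|>\frac\eta{4t}\Big]du.\tag{10}$$
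Split the integral at $a=1/(t^2\ln t)$. Bound the later part by feasibility, and the earlier part by Markov's inequality for $B_{\tau\wedge u}^4$ together with (1). This yields
$$\alpha\,\mathbb E\int_0^\tau\mathbf 1\Big[|B_u|>\frac\eta{4t}\Big]du\le b(a)+72a\Big(\frac{4t}\eta\Big)^4\int_0^ab=(2+o(1))\ln t.$$
Combining this with (9), (10) and $G(1)=2\psi(t)$ gives $C_{\rm AORA}(t)\le(\frac12+O(\eta))\,t^2\ln t$. Let $\eta\to0$. ∎

### C.3 Proof of Corollary 5.5

With exactly $k$ guesses, the efficacy equals $\frac12+\frac\rho2(t+\Gamma_t/k)$ for every $t$. Since $p(z\mu)=\frac12+\frac12\tanh(z\rho)$, the upper bound follows from Theorem 5.2.

For the lower bound, let $Z(\kappa)$ be the supremum of the gains of Gaussian games with cost below $\kappa$. It is finite by Lemma B.1 and Theorem 5.2. It is nondecreasing, and it is concave because games can be combined on disjoint coordinates. Appendix B shows that $F(t)\le\sup_{\kappa'}\{Z(\kappa')-t\kappa'\}$. Choosing $t$ to be a supergradient of $Z$ at $\kappa$, or letting $t\downarrow0$ if that supergradient is zero, gives $Z(\kappa)\ge\kappa z$.

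Transfer a nearly optimal game of cost below $\kappa$, and play its $\lfloor d/d'\rfloor$ copies in turn. Skip a copy if playing it could take the total above $k$ guesses. By Chebyshev's inequality, no copy is skipped with probability tending to one. The decision to skip a copy is independent of its outcome, so the limiting gain is unchanged. Finally, reach exactly $k$ guesses by guessing blindly on extra canaries with $c_i=0$. ∎

### C.4 The Values at $t=2$

The values of $C_{\rm ORA}(2)$ and $C_{\rm fix}(2)$ are numerical evaluations of their formulas.

For AORA, take $\alpha=8/h$, and let $\tau$ be the minimum of $3/4$ and the first time that $B_u=2u-h$. For $u<3/4$, the bridge formula gives
$$\alpha\Pr[\tau>u]\le\frac{16\big(\sqrt u\,\psi(2\sqrt u)+h\big)}u.$$
A one-variable numerical check shows that $8x\psi(x)+x^2/4<1$ on $[0,\sqrt3]$. So for small $h$, the right side is at most $1/u-1=-b'(u)$, and the pair is feasible.

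As $h\to0$, the payoff from paths that survive to time $3/4$ tends to
$$16\Big(\bar\Phi(4/\sqrt3)-\sqrt3\,\psi(4/\sqrt3)\Big)\approx0.0687.$$
Since $G(1)=2\psi(2)\approx0.0170$, this gives $C_{\rm AORA}(2)>4$.
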